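# Sharp Width Thresholds for Metaplectic Neural Networks with Mismatched Chirps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a shallow metaplectic network must be when its chirp differs from that of the metaplectic Barron space it has to approximate. First, we attach a mismatch exponent to any finite family of block-scalar chirps, and we compute it for the neural metaplectic dictionary of Abdeljawad, Carioni and Cordero. Then, for weak chirps in high dimension, we prove that this exponent gives the logarithm of the critical width in Gaussian $L^2$, including the leading constant. The lower bound allows arbitrary activations and unbounded weights, and it is attained by every nonzero activation with integrable polynomial decay. A consequence is that a cosine chirp much weaker than that of the target already reduces the width to about the square root of what an ordinary network needs. Finally, we prove a lower bound of the same order for arbitrary chirp matrices.

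**Keywords:** Lower Bound, Neural Network, Metaplectic Barron Space, Curse of Dimensionality, Quadrature Domain

**2020 MSC:** 41A25, 41A30, 41A46, 32U05, 68T07.

## 1 Introduction

The efficiency of a shallow neural network depends on how well its neurons fit the target. Barron [3] showed that a weighted integrability condition on the Fourier transform guarantees the error $N^{-1/2}$ with $N$ neurons in every dimension. The proof rests on Maurey's sampling argument [18], and it extends to general decaying activations [21].

Abdeljawad, Carioni and Cordero [1] replaced the Fourier transform by the metaplectic operator of a free symplectic matrix $S$ with blocks $A,B,C,D$. For the resulting spaces $\mathscr B^S_s$ they obtained the rate $N^{-1/2}$ with the dictionary

$$\mathbb D_S=\{x\mapsto\sigma(\omega\cdot B^{-1}x+c)\cos(\pi x\cdot B^{-1}Ax-\theta)\}.$$

In their theorems the space and the dictionary are built from the same matrix. Hu, Liu, Liu and Shen [11] studied a mismatch between the two phases for a related dictionary in dimension one. As they point out, their analysis compares upper bounds and does not give a threshold for the optimal error.

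For networks without chirps, exponential lower bounds are known from work on depth separation [7, 9, 22]. The result closest to our setting is due to Bortolotto, Ganacim and Oliveira [5], who treat radial targets under the Gaussian measure and ridge functions of bounded norm. Wei, Wu, Liu and Liu [23] prove exponential lower bounds for sums of arbitrary complex Gaussians, but they need a non-Gaussian target, and this excludes chirps.

These results do not cover $\mathbb D_S$. A cosine contains two opposite chirps, and the two halves of a network can be very large and almost cancel. We ask how far the matching assumption in [1] can be relaxed, and whether such cancellations help.

### 1.1 Main contributions

We measure errors in $L^2$ of the standard Gaussian measure and write $\Phi_M(x)=e^{ix\cdot Mx/2}$. The simplest case of our main result is the following. Let the target space have chirp $\Phi_{\varepsilon bI}$ and let the dictionary have the cosine chirp $\cos(\varepsilon a|x|^2/2-\theta)$, where $a,b>0$ and $a\ne b$. Suppose that $\varepsilon\to0$ and $d\varepsilon^2\to\infty$, with $d$ even. Then the worst-case error on the unit ball drops from $1-o(1)$ to $o(1)$ at

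$$\log N=(\kappa_*+o(1))\,d\varepsilon^2\log\frac1\varepsilon,\qquad
\kappa_*=\begin{cases}(b-a)^2,&b\le2a,\\[2pt] b^2/2-a^2,&b\ge2a.\end{cases}\tag{1.1}$$

For ordinary networks we obtain $\kappa_*=b^2$. In this case the estimate of [5] gives half of the exponent, under its boundedness assumption.

When $b\le 2a$, the cosine is no better than the nearer of its two chirps. When $b>2a$, cancellation lowers the exponent, which tends to $b^2/2$ rather than $b^2$ as $a\to0$. For example, take $\varepsilon=d^{-1/4}$, $b=1$ and $a=0.1$. The critical width is $d^{(\kappa_*+o(1))\sqrt d/4}$, where $\kappa_*=1$ without a chirp, $\kappa_*=0.81$ with the nearer chirp alone, and $\kappa_*=0.49$ with the cosine.

Theorem 6 proves such a threshold for every finite family of block-scalar chirps, with an exponent defined by an extremal problem for plurisubharmonic functions. In particular, $K$ nearly vanishing isotropic chirps take the $K$-th root of the width, at the level of exponents. Theorem 7 treats arbitrary chirp matrices. If each of them differs from the target matrix by at least $\lambda\le1$ in $\ell$ directions, then $\log N\gtrsim_K\ell\lambda^2\log(2/\lambda)$. The leading constant for arbitrary matrices remains open, and we do not treat bounded domains.

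The main new tool is Proposition 5, which constructs a functional that annihilates a given network exactly, so the size of the weights is irrelevant. Its dimension count is inspired by Kayal's shifted partial derivatives [13]. The link between vanishing orders and plurisubharmonic envelopes is known from partial Bergman kernels [4, 19]. The domain behind (1.1) is the Neumann oval, a classical quadrature domain [16, 20].

### 1.2 Outline of the paper

Section 2 fixes the notation and collects the tools we need. Section 3 defines and computes the mismatch exponent. Section 4 contains the width estimates. Two lemmas on polynomials are proved in Appendix A.

## 2 Preliminaries

Throughout, $\gamma$ is the standard Gaussian measure on $\mathbb R^d$ and $\|\cdot\|$ is the norm of $L^2(\gamma)$. The dot product is bilinear. A holomorphic function *vanishes to order $k$* at a point if all its derivatives of order less than $k$ vanish there.

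### 2.1 Metaplectic Barron spaces and dictionaries

Fix $s>0$. For a real symmetric matrix $M$, let $\mathscr B^M_s$ consist of the functions $f=\Phi_Mg$ with

$$\|f\|_{\mathscr B^M_s}=\int_{\mathbb R^d}(1+|\xi|)^s|\widehat g(\xi)|\,d\xi<\infty .$$

By the inversion formula, the space $\mathscr B^S_s$ of [1] equals $\mathscr B^M_s$ for $M=-2\pi B^{-1}A$. The norms are equivalent, and they are equal when $B=I$.

We fix a real measurable activation $\sigma$, not zero almost everywhere, such that $|\sigma(t)|\le C(1+|t|)^{-\nu}$ for some $\nu\in(1,2]$. This includes all activations allowed in [1]. For a finite set $\mathcal M$ of symmetric matrices, put

$$\mathbb D_{\mathcal M}=\{\Phi_{M'}(x)\,\sigma(\omega\cdot x+c):\ M'\in\mathcal M,\ \omega\in\mathbb R^d,\ c\in\mathbb R\}.$$

Let $\Sigma_N$ denote complex linear combinations of $N$ atoms. With $M$ and $S$ related as above,

$$\Sigma_N(\mathbb D_S)\subset\Sigma_{2N}(\mathbb D_{\{M,-M\}})\subset\Sigma_{4N}(\mathbb D_S),$$

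so these two dictionaries have the same width exponents.

For lower bounds we use the larger class $\mathcal R_N(\mathcal M)$. It consists of sums of $N$ functions $\Phi_{M'}h$, where $M'\in\mathcal M$ and $h\in L^2(\gamma)$ is any ridge function. Define

$$E_N(M,\mathcal M)=\sup_{\|f\|_{\mathscr B^M_s}\le1}\ \inf_{g\in\Sigma_N(\mathbb D_{\mathcal M})}\|f-g\|,\qquad
\Gamma_N(M,\mathcal M)=\sup_{\substack{g\in\mathcal R_N(\mathcal M)\\ \|g\|\le1}}|\langle g,\Phi_M\rangle| .$$

Neither quantity changes if one matrix is subtracted from $M$ and from all elements of $\mathcal M$. As $\delta\to0$, the functions $\Phi_Me^{-\delta|x|^2}$ converge to $\Phi_M$ in $L^2(\gamma)$ and their Barron norms tend to $1$. Hence

$$1-\Gamma_N^2\le E_N^2\le1.\tag{2.1}$$

The theorems of [1] are stated for real-valued $f$, but their proofs apply to the real and imaginary parts of any $f\in\mathscr B^S_s$. We use the complex space because its real-valued elements are negligible in our regime. Indeed, evaluating a Gaussian integral gives $\int f^2d\gamma\le\det(I+4M^2)^{-1/4}\|f\|^2_{\mathscr B^M_s}$ for real $f$.

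The next lemma is the Monte Carlo argument of [1, 21] in the Gaussian norm.

**Lemma 1 (Sampling).** *If $g=\sum_{M'\in\mathcal M}\Phi_{M'}\int e^{2\pi i\xi\cdot x}d\mu_{M'}(\xi)$, then*

$$\operatorname{dist}\big(g,\Sigma_N(\mathbb D_{\mathcal M})\big)\le C_\sigma N^{-1/2}\sum_{M'}\int(1+|\xi|^2)\,d|\mu_{M'}| .$$

**Proof.** Choose $z\ne0$ with $\widehat\sigma(z)\neq0$. Then

$$e^{2\pi i\xi\cdot x}=\widehat\sigma(z)^{-1}\int_{\mathbb R}\sigma(\xi\cdot x/z+c)e^{-2\pi icz}\,dc .$$

Since $1+|c|\le(1+|\omega\cdot x+c|)(1+|\omega\cdot x|)$, we have $\|\sigma(\omega\cdot x+c)\|\le C(1+|c|)^{-\nu}(1+|\omega|^2)$. Thus $g$ is an integral of atoms whose norms are integrable. Sample $N$ atoms independently, with probability proportional to coefficient size times norm. The variance of the resulting unbiased estimator gives the claim. ∎

In particular, $E_N\le C_\sigma N^{-1/2}$ in every dimension if $M\in\mathcal M$ and $s\ge2$.

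### 2.2 The Bargmann transform

The Bargmann transform [2], $\mathcal Bf(z)=\int f(x)e^{z\cdot x-z\cdot z/2}d\gamma(x)$, is unitary from $L^2(\gamma)$ onto the Fock space $\mathcal F$. In $\mathcal F$ the monomials are orthogonal and $\|z^\alpha\|_{\mathcal F}^2=\alpha!$. The norm is invariant under unitary changes of variables.

**Lemma 2.** *Let $h\in L^2(\gamma)$ depend on at most two linear forms. Then $\mathcal B(\Phi_Mh)=e^{z\cdot Zz/2}H$, where $Z=(I-iM)^{-1}-I$ and $H$ is an entire function of at most two complex linear forms.*

**Proof.** Put $G=e^{z\cdot z/2}\mathcal B(\Phi_Mh)$. Let $\tau\in\mathbb R^d$ lie in the kernel of both forms, and set $\tau'=(I-iM)\tau$. The integral of $h\,\partial_\tau e^{z\cdot x-x\cdot(I-iM)x/2}$ over $\mathbb R^d$ vanishes, which means that $\partial_{\tau'}G=(\tau\cdot z)G$. Hence $H=Ge^{-z\cdot(I-iM)^{-1}z/2}$ satisfies $\partial_{\tau'}H=0$. The vectors $\tau'$ span a complex subspace of codimension at most two. ∎

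For a polynomial $V=\sum_\beta V_\beta z^\beta$ and $t>0$, we write

$$\|V\|_{(t)}^2=\sum_\beta|V_\beta|^2\,\beta!\,t^{-|\beta|}.$$

### 2.3 Plurisubharmonic functions

We use three classical facts about plurisubharmonic (psh) functions.

**(P1)** *Extension from a point* ([17]; see [8, §3]). For each ball $\Omega\subset\mathbb C^r$ centered at $0$ there is $C_\Omega$ with the following property. If $\varphi$ is psh on $\Omega$ and $\varphi(0)=0$, there is a holomorphic $U$ with $U(0)=1$ and $\int_\Omega|U|^2e^{-\varphi}\le C_\Omega$.

**(P2)** *Compactness* [10, Theorem 4.1.9]. Let $\varphi_j$ be psh on balls exhausting $\mathbb C^r$ and locally uniformly bounded above, with $\varphi_j(0)\to0$. Then a subsequence converges in $L^1_{\rm loc}$ to a psh function $\varphi$ with $\varphi(0)\ge0$.

**(P3)** *Kiselman's minimum principle* [14]. If $\psi(w,\tau)$ is psh on $\mathbb C^2$ and independent of $\operatorname{Im}\tau$, then $\inf_\tau\psi(w,\tau)$ is subharmonic or identically $-\infty$.

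## 3 The Mismatch Exponent

**Definition 3 (Mismatch exponent).** Let $\mathcal A\subset\mathbb R^r$ be finite and nonempty, let $b\in\mathbb R^r$, and let $\kappa\ge0$. A psh function $\varphi$ on $\mathbb C^r$ is *$\kappa$-admissible* if

$$\varphi(w)\le|w|^2,\qquad\varphi(b)=|b|^2,\qquad\varphi(w)\le\kappa\log|w-a|^2+O(1)\ \text{ near each }a\in\mathcal A .$$

We denote by $\kappa_*(\mathcal A,b)$ the supremum of the $\kappa$ for which such a function exists.

The exponent is invariant under simultaneous rotations of $\mathcal A$ and $b$. It is also invariant under translations, because $|w+c|^2-|w|^2$ is pluriharmonic.

**Proposition 4 (Explicit values).** *Let $\mathcal A$ have $K$ elements.*

1. *We have $K^{-1}\operatorname{dist}(b,\mathcal A)^2\le\kappa_*(\mathcal A,b)\le\operatorname{dist}(b,\mathcal A)^2$.*
2. *If $r=1$ and $b\neq0$, then $\kappa_*(t\mathcal A,b)\to b^2/K$ as $t\downarrow0$.*
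3. *For $a\ne0$,*

$$\kappa_*(\{a,-a\},b)=\min_\pm|b\pm a|^2-\frac12\Big(\frac{|a\cdot b|}{|a|}-2|a|\Big)_+^2 .$$

**Proof.** *Step 1: The first two claims.* For $\rho>0$, the psh function

$$\chi_\rho(w)=\rho^2\log(e|w|^2/\rho^2)$$

satisfies $\chi_\rho\le|w|^2$, with equality for $|w|=\rho$. By translation, $\kappa_*(\{a\},b)\ge|a-b|^2$. Averaging the $K$ corresponding functions gives the lower bounds in claims 1 and 2.

Now let $r=1$ and $\alpha=\max_{\mathcal A}|a|<|b|<\rho$. If $\varphi$ is $\kappa$-admissible, then $\varphi-\kappa\sum_a\log|w-a|^2$ extends to a subharmonic function on $\mathbb C$. The maximum principle on $|w|\le\rho$ gives

$$2\kappa K\log\frac{\rho-\alpha}{|b|+\alpha}\le\rho^2-b^2 .$$

Letting $\alpha\to0$ and then $\rho\downarrow|b|$ proves claim 2. For the upper bound in claim 1, translate the nearest point of $\mathcal A$ to the origin and restrict $\varphi$ to the line $\mathbb Cb$. Then use the same inequality with $K=1$ and $\alpha=0$. The case $b\in\mathcal A$ is immediate.

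*Step 2: Two points with $r=1$ and $0\le b\le2a$.* We may assume $\rho=|b-a|>0$. Let $u=|w|^2-\chi_\rho$ on $|w|<\rho$ and $u=0$ elsewhere. Then $u\ge0$, and $\Delta u=4\cdot\mathbf 1_{|w|<\rho}-4\pi\rho^2\delta_0$. The open discs of radius $\rho$ about $\pm a$ are disjoint and do not contain $b$. Hence $|w|^2-u(w-a)-u(w+a)$ is $\rho^2$-admissible. With claim 1, this gives $\kappa_*=(b-a)^2$.

*Step 3: Two points with $r=1$ and $b>2a>0$.* Let $\kappa>a^2$. The polynomial $a^2\tau^2+2\kappa\tau+a^2$ is injective on $|\tau|<\kappa/a^2$. Therefore the equation

$$w^2=a^2\tau^2+2\kappa\tau+a^2$$

defines a holomorphic function $\tau(w)$ near the closure of the bounded open set $\Omega_\kappa=\{w:|\tau(w)|<1\}$, the Neumann oval. Its only zeros are $\pm a$, and they are simple. Put

$$h=2\kappa+2a^2\operatorname{Re}\tau+\kappa\log|\tau|^2 .$$

Writing $\tau=\rho e^{i\theta}$, we have $|w|^2\ge\operatorname{Re}(e^{-i\theta}w^2)=2\kappa\rho+a^2(\rho^2+1)\cos\theta$, with equality if $\rho=1$. Thus $h=|w|^2$ on $\partial\Omega_\kappa$, and

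$$|w|^2-h\ge2\kappa(\rho-1-\log\rho)-a^2(\rho-1)^2 .$$

The right side is positive for $\rho<1$ and for $\rho>1$ close to $1$.

Let $\varphi_\kappa=h$ in $\Omega_\kappa$ and $\varphi_\kappa=|w|^2$ outside. At each boundary point the harmonic function $h$ touches $\varphi_\kappa$ from below, so $\varphi_\kappa$ is subharmonic. For $\kappa=b^2/2-a^2$ we have $\tau(b)=1$, so $\varphi_\kappa$ is $\kappa$-admissible.

For larger $\kappa$ we have $b\in\Omega_\kappa$. If $\varphi$ were $\kappa$-admissible, then $\varphi-h$ would be subharmonic in $\Omega_\kappa$ and nonpositive on its boundary. This would give $\varphi(b)\le h(b)<b^2$. Hence $\kappa_*=b^2/2-a^2$.

*Step 4: Transverse directions.* Rotate $a$ onto the first axis, identify it with a positive number, and write $b=(b_1,b')$ and $\rho=|b'|$. It remains to show that the exponent equals $\kappa_*(\{\pm a\},b_1)+\rho^2$. For $\rho=0$ this follows by restriction to the first axis and by constant extension from it. Let $\rho>0$. The lower bound is given by $\varphi_1(w_1)+\chi_\rho(w')$, with $\varphi_1$ admissible in one variable.

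Conversely, let $\varphi$ be $\kappa$-admissible, and set

$$\psi(w_1,\tau)=\sup_{\theta\in\mathbb R}\varphi(w_1,e^{\tau+i\theta}b')-\rho^2(1+2\operatorname{Re}\tau),\qquad\varphi_1=\inf_\tau\psi .$$

The choice $\tau=0$ gives $\varphi_1\le|w_1|^2$. For real $\tau$, the convex function $\psi(b_1,\tau)$ is at most $b_1^2+\rho^2(e^{2\tau}-1-2\tau)$, with equality at $0$. It is therefore minimal at $0$, and $\varphi_1(b_1)=b_1^2$. By (P3), $\varphi_1$ is subharmonic. Finally, the choice $e^\tau=|w_1\mp a|$ gives $\varphi_1\le(\kappa-\rho^2)\log|w_1\mp a|^2+O(1)$ near $\pm a$. Hence $\kappa-\rho^2\le\kappa_*(\{\pm a\},b_1)$. ∎

## 4 Width Thresholds for Approximation of Metaplectic Barron Spaces

We first reduce lower bounds to the construction of one polynomial. We then prove the sharp threshold for block-scalar chirps, and afterwards pass to arbitrary matrices.

For $d=2mr$, write $x=(x_1,\dots,x_r)$ with $x_j\in\mathbb R^{2m}$. For $a\in\mathbb R^r$, put

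$$M_a=\operatorname{diag}(a_1I_{2m},\dots,a_rI_{2m}),\qquad\zeta(a)=\Big(\frac{ia_j}{1-ia_j}\Big)_{j=1}^r .$$

**Proposition 5 (Annihilating functional).** *Let $1\le k\le n$ be integers with*

$$N(k+1)^{2r}(n/m)^k\le\tfrac12 .\tag{4.1}$$

*Let $V$ be a polynomial on $\mathbb C^r$ of degree at most $n$, with $V(0)=1$, which vanishes to order $k$ at $\zeta(a)$ for every $a\in\mathcal A$. Let $g=\sum_{l=1}^N\Phi_{M_{a^l}}h_l$, where $a^l\in\mathcal A$ and each $h_l\in L^2(\gamma)$ depends on at most two linear forms. Then*

$$\Big|\int g\,d\gamma\Big|\le\sqrt2\,\|V-1\|_{(m)}\,\|g\| .$$

**Proof.** *Step 1: Bilinear coordinates.* Split each block of the Bargmann variable as $(z_j',z_j'')\in\mathbb C^m\times\mathbb C^m$. Make the unitary change of variables

$$u_j=(z_j'+iz_j'')/\sqrt2,\qquad v_j=(z_j'-iz_j'')/\sqrt2,$$

and set $q_j=u_j\cdot v_j$. By Lemma 2,

$$F:=\mathcal Bg=\sum_{l=1}^Ne^{\zeta(a^l)\cdot q}H_l .$$

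Each $H_l$ depends on $u$ only through $2r$ linear forms, each of which involves a single block $u_j$. Let $\mathcal I\subset\mathbb C[u]$ be the ideal generated by the monomials of degree $k$ in these $2r$ forms, for $l=1,\dots,N$. It has at most $N(k+1)^{2r}$ generators, and they are homogeneous in every block.

*Step 2: A large subspace annihilated by the ideal.* For $\beta\in\mathbb Z_+^r$, let

$$\mathcal S_\beta=\bigotimes_j\operatorname{Sym}^{\beta_j}\mathbb C^m,\qquad D_\beta=\dim\mathcal S_\beta=\prod_j\binom{m+\beta_j-1}{\beta_j}\ge\frac{m^{|\beta|}}{\beta!}.$$

A polynomial of multidegree $\beta$ in $u$ is a linear functional on $\mathcal S_\beta$, evaluated at $u^{\otimes\beta}=\bigotimes_ju_j^{\otimes\beta_j}$.

Put $\mathbf n=(n,\dots,n)$. For $|\beta|=k$ we have $D_{\mathbf n-\beta}\le(n/m)^kD_{\mathbf n}$. By (4.1), the part $\mathcal I_{\mathbf n}$ of the ideal in multidegree $\mathbf n$ has dimension at most $D_{\mathbf n}/2$. Let $P$ be the orthogonal projection onto the common kernel of $\mathcal I_{\mathbf n}$ in $\mathcal S_{\mathbf n}$. Then $\operatorname{tr}P\ge D_{\mathbf n}/2$.

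*Step 3: Functionals compatible with multiplication by $q$.* For an entire function $G$, let $G_\beta$ be its part of multidegree $\beta$ in both $u$ and $v$. There is a unique operator $X=X(G_\beta)$ on $\mathcal S_\beta$ with

$$G_\beta=v^{\otimes\beta}\cdot Xu^{\otimes\beta},\qquad\text{and}\qquad\|G_\beta\|_{\mathcal F}=\beta!\,\|X\|_{\rm HS}.$$

For $\beta\le\mathbf n$, define

$$\psi_\beta(G)=\frac{\operatorname{tr}\big(X(q^{\mathbf n-\beta}G_\beta)P\big)}{\operatorname{tr}P}.$$

These functionals have three properties.

(a) We have $\psi_0(G)=G(0)$. Moreover, $\psi_\beta(q^\alpha G)$ equals $\psi_{\beta-\alpha}(G)$ if $\alpha\le\beta$, and $0$ otherwise. This follows from the definition and from $X(q^{\mathbf n})=I$.

(b) If $|\beta|\ge k$, then $\psi_\beta(H_l)=0$. Indeed, $q^{\mathbf n-\beta}(H_l)_\beta$ is a sum of products of an element of $\mathcal I_{\mathbf n}$ and a polynomial in $v$. Its operator therefore vanishes on the range of $P$.

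(c) We have $\beta!\,|\psi_\beta(G)|\le(2/D_\beta)^{1/2}\|G_\beta\|_{\mathcal F}$.

To prove (c), let $\Pi$ be the orthogonal projection of $\mathcal S_\beta\otimes\mathcal S_{\mathbf n-\beta}$ onto $\mathcal S_{\mathbf n}$. Then $X(q^{\mathbf n-\beta}G_\beta)=\Pi(X\otimes I)\Pi$. The partial trace of $\Pi$ over the second factor commutes with the irreducible action of $\mathrm U(m)^r$ on $\mathcal S_\beta$. By Schur's lemma it equals $(D_{\mathbf n}/D_\beta)I$. Since $P\le\Pi$, the Cauchy–Schwarz inequality gives

$$|\operatorname{tr}((X\otimes I)P)|^2\le\operatorname{tr}P\cdot\operatorname{tr}((X^*X\otimes I)\Pi)=\operatorname{tr}P\cdot\frac{D_{\mathbf n}}{D_\beta}\|X\|_{\rm HS}^2 .$$

Dividing by $(\operatorname{tr}P)^2$ proves (c).

*Step 4: Conclusion.* Let $\Lambda=\sum_{|\beta|\le n}\beta!\,V_\beta\psi_\beta$. By (a),

$$\Lambda(e^{z\cdot q}H_l)=\sum_{|\beta|\le n}\partial^\beta V(z)\,\psi_\beta(H_l),\qquad z\in\mathbb C^r .$$

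At $z=\zeta(a^l)$, the terms with $|\beta|<k$ vanish by assumption and the others vanish by (b). Hence $\Lambda(F)=0$. The components $F_\beta$ are orthogonal, so (c) yields

$$\Big|\int g\,d\gamma\Big|=|F(0)|\le\sqrt2\sum_{\beta\ne0}|V_\beta|D_\beta^{-1/2}\|F_\beta\|_{\mathcal F}\le\sqrt2\,\|V-1\|_{(m)}\|g\| .\qquad∎$$

**Theorem 6 (Sharp width threshold).** *Fix a finite nonempty set $\mathcal A\subset\mathbb R^r$, a point $b\in\mathbb R^r\setminus\mathcal A$, and $\kappa>0$. For $m\in\mathbb N$ and $0<\varepsilon<1$, put*

$$d=2mr,\quad T=m\varepsilon^2,\quad N=\lceil\varepsilon^{-2\kappa T}\rceil,\quad M=\varepsilon M_b,\quad\mathcal M=\{\varepsilon M_a:a\in\mathcal A\}.$$

*Let $\varepsilon\to0$ and $T\to\infty$, at arbitrary relative speeds.*

1. *If $\kappa<\kappa_*(\mathcal A,b)$, there is $c>0$ such that eventually $\Gamma_N(M,\mathcal M)\le e^{-cT}$. In particular, $E_N(M,\mathcal M)\to1$.*
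2. *If $\kappa>\kappa_*(\mathcal A,b)$, then $E_N(M,\mathcal M)\to0$.*

Together with Proposition 4, this proves (1.1).

**Proof.** Subtracting $M$, we may assume $b=0$. Let $K=|\mathcal A|$. Steps 1 and 2 prove the lower bound, and Steps 3 to 5 prove the upper bound. Each part uses a large fixed number $L$. Constants denoted by $C$ do not depend on $\varepsilon$, $m$ or $L$.

*Step 1: A holomorphic function with the required zeros.* Choose $\kappa<\kappa_1<\kappa_2<\kappa_3<\kappa_*$ and a $\kappa_3$-admissible $\varphi$. Put $k'=\lceil\kappa_2T\rceil$. Apply (P1) to $T\varphi$ on the ball of radius $\sqrt L+3$, and call the resulting function $U_0$.

Near $a\in\mathcal A$, the function $|U_0|^2|w-a|^{-2\kappa_3T}$ is integrable. Hence $U_0$ vanishes there to order at least $\kappa_3T-r$, which is eventually at least $k'$. Since $\varphi\le|w|^2$, the mean value inequality on balls of radius $1/T$ gives $|U_0(w)|^2\le e^{T|w|^2+o(T)}$ for $|w|\le\sqrt L+2$.

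Set $U_1(w)=U_0(w/(1+i\varepsilon w))$, with the division taken coordinatewise. Then $U_1(0)=1$, and $U_1$ vanishes to order $k'$ at the points $a^\varepsilon=\zeta(\varepsilon a)/(i\varepsilon)=a+O(\varepsilon)$. Since $\varepsilon\to0$,

$$|U_1(w)|^2\le e^{T|w|^2+o(T)},\qquad|w|\le\sqrt L+1.\tag{4.2}$$

*Step 2: Passage to a polynomial.* Let $U_2$ be the Taylor polynomial of $U_1$ at $0$ of degree $n=\lceil LT\rceil$. By (4.2) and Cauchy's estimate with radii $(\beta_j/T)^{1/2}$, its coefficients satisfy

$$|U_{2,\beta}|^2\le e^{|\beta|+o(T)}\prod_j(T/\beta_j)^{\beta_j}.$$

Stirling's formula then gives $\|U_2\|_{(T)}\le e^{o(T)}$.

Fix $R$ so that the ball $|w|\le R$ contains the unit polydiscs about all $a^\varepsilon$, and require $\sqrt L\ge e^2R$. On this ball, (4.2) eventually gives

$$|U_1-U_2|\le e^{LT/2+o(T)}\sum_{j>n}(R/\sqrt L)^j\le e^{-LT}.$$

Thus the Taylor coefficients of $U_2$ of order less than $k'$ at each $a^\varepsilon$ have modulus at most $e^{-LT}$. Lemma 9 provides a polynomial $Q$ with these Taylor coefficients at the points $a^\varepsilon$ and with zero data at the origin. Its degree is less than $(K+1)k'$, and $\|Q\|_{(T)}\le e^{(C-L)T}$. We fix $L$ so large that $\deg Q\le n$ and $\|Q\|_{(T)}\le1$.

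The polynomial $U(z)=(U_2-Q)(z/(i\varepsilon))$ satisfies $U(0)=1$ and vanishes to order $k'$ at every $\zeta(\varepsilon a)$. Since $T=m\varepsilon^2$,

$$\|U\|_{(m)}=\|U_2-Q\|_{(T)}\le e^{o(T)}.$$

Apply Lemma 10 with $\delta=(\kappa_2-\kappa_1)/(2L)$. We obtain $V$ with $V(0)=1$ and $\|V-1\|_{(m)}\le e^{-\eta n+o(T)}$, which vanishes to order $k=\lceil\kappa_1T\rceil$ at the same points. Moreover,

$$N(k+1)^{2r}(n/m)^k\le e^{O(T)}\varepsilon^{2(\kappa_1-\kappa)T}\to0 .$$

Proposition 5, applied to $\varepsilon\mathcal A$, and (2.1) prove the first claim.

*Step 3: Approximation of the constant function.* Now choose $\kappa_*<\kappa_1<\kappa$, and put $k=\lceil\kappa_1T\rceil$. Define

$$t_j=\frac{|x_j|^2}{2m}-1,\qquad y=t/\varepsilon .$$

Then $\Phi_{\varepsilon M_a}$ is a unimodular constant times $e^{iTa\cdot y}$. For $\lambda<1$ we have $\int e^{\lambda mt_j}d\gamma=(e^{-\lambda}/(1-\lambda))^m$. Consequently, locally uniformly in $\lambda\in\mathbb R^r$,

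$$\int e^{T\lambda\cdot y}d\gamma=e^{T(|\lambda|^2/2+o(1))}.\tag{4.3}$$

We claim that, for large $L$, the distance from the constant $1$ to the set

$$\mathcal C=\Big\{\sum_{a\in\mathcal A,\ |\beta|<k}c_{a,\beta}\,y^\beta e^{iTa\cdot y}:\ \sum|c_{a,\beta}|\le e^{LT}\Big\}$$

tends to zero. Suppose that it is at least $\delta>0$ along a sequence. The set $\mathcal C$ is convex and balanced, so the Hahn–Banach theorem gives $G$ with $\|G\|=1$ and

$$\Big|\int G\,d\gamma\Big|\ge\delta,\qquad\Big|\int y^\beta e^{iTa\cdot y}G\,d\gamma\Big|\le e^{-LT}\quad(a\in\mathcal A,\ |\beta|<k).$$

The function $U(w)=e^{Tw\cdot w/2}\int e^{iTw\cdot y}G\,d\gamma$ is holomorphic for $|w|<1/(2\varepsilon)$. By the Cauchy–Schwarz inequality and (4.3), we have $|U(w)|^2\le e^{T(|w|^2+o(1))}$ locally uniformly. By Leibniz's rule, its Taylor coefficients of order less than $k$ at each $a$ have modulus at most $e^{(C-L)T}$.

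Let $Q$ interpolate these coefficients as in Lemma 9. If $L$ is large enough, independently of $\delta$ and $G$, then

$$|Q(w)|\le e^{(C-L)T}(1+|w|)^{Kk}\le e^{-T+T|w|^2/2}\qquad(w\in\mathbb C^r).$$

The psh functions $\varphi_T=T^{-1}\log|U-Q|^2$ therefore satisfy $\varphi_T\le|w|^2+o(1)$ and $\varphi_T(0)\to0$. By the Schwarz lemma, $\varphi_T\le\kappa_1\log|w-a|^2+C$ for $|w-a|\le1$. A limit provided by (P2) inherits both upper bounds almost everywhere, and hence everywhere by the mean value inequality. It is thus $\kappa_1$-admissible. This contradicts $\kappa_1>\kappa_*$ and proves the claim.

*Step 4: Replacing monomials by Gaussians.* Put $Y_j=1-e^{-t_j}$. Since $t_j\ge-1$, we have $|Y_j|\le2\min(1,|t_j|)$. For $|\beta|<k$, let $P_\beta(Y)$ be the Taylor polynomial of degree $2k-1$ of

$$t^\beta=\prod_j(-\log(1-Y_j))^{\beta_j}.$$

This function of $Y$ is bounded by $1$ on the polydisc of radius $1/2$. Hence the moduli of the coefficients of $P_\beta$ sum to at most $C^k$, and

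$$|t^\beta-P_\beta(Y)|\le(C|t|)^{2k}.$$

For $|t|\le1/8$ this is Cauchy's remainder estimate. For $|t|>1/8$ each of the two terms satisfies the bound separately.

By (4.3), $\int|y|^{4k}d\gamma\le\int e^{4k\sum|y_j|}d\gamma\le e^{CT}$. It follows that

$$\|y^\beta-\varepsilon^{-|\beta|}P_\beta(Y)\|\le e^{CT}\varepsilon^k .$$

The function $P_\beta(Y)$ is a combination of the Gaussians $\exp(-\sum_jl_j|x_j|^2/(2m))$, with $l\in\mathbb Z_+^r$ and $|l|<2k$, whose coefficients have total modulus at most $C^k$. Each Gaussian is the Fourier transform of a probability measure with second moment at most $k$.

Make these replacements in the approximant from Step 3. Since $e^{O(T)}\varepsilon^k\to0$, we obtain $g_0=\sum_a\Phi_{\varepsilon M_a}\int e^{2\pi i\xi\cdot x}d\mu_a$ with

$$\|1-g_0\|\to0,\qquad\sum_a\int(1+|\xi|^2)\,d|\mu_a|\le e^{O(T)}\varepsilon^{-k}.\tag{4.4}$$

*Step 5: Sampling.* Let $\|f\|_{\mathscr B^0_s}\le1$, and let $f_T$ be the part of $f$ with frequencies $|\xi|\le T$. Then $|f_T|\le1$ and $|f-f_T|\le T^{-s}$. Multiplying $g_0$ by $f_T$ increases the weighted mass in (4.4) by a factor of at most $2(1+T^2)$. Lemma 1, applied to $f_Tg_0$, gives

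$$E_N\le T^{-s}+\|1-g_0\|+e^{O(T)}\varepsilon^{(\kappa-\kappa_1)T-1}\to0 .\qquad∎$$

The next result requires neither commutativity nor smallness of the matrices.

**Theorem 7 (Arbitrary chirp matrices).** *For every $K$ there are $c,C>0$ with the following property. Let $0<\lambda\le1$ and $\ell\lambda^2\ge C$. Let $M$ and $\mathcal M=\{M^1,\dots,M^K\}$ be real symmetric matrices of any size, such that each $M^i-M$ has at least $\ell$ eigenvalues of modulus at least $\lambda$. Then*

$$N\le(2/\lambda)^{c\ell\lambda^2}\quad\Longrightarrow\quad\Gamma_N(M,\mathcal M)\le e^{-c\ell\lambda^2}.$$

By Theorem 6, the order $\ell\lambda^2\log(2/\lambda)$ of the logarithmic width cannot be improved.

**Proof.** We again assume $M=0$.

*Step 1: Compression to scalar blocks.* A quadratic form on a Euclidean space of dimension $2p$ is a multiple of $|x|^2$ on some subspace of dimension $p$. To see this, let $\mu_1\le\dots\le\mu_{2p}$ be its eigenvalues, with orthonormal eigenvectors $e_i$. In each plane $\operatorname{span}(e_i,e_{p+i})$ choose a unit vector at which the form equals $\mu_p$, and take the span of these vectors.

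Put $K'=2^K+K(K+1)$ and $m=\lfloor\ell/(4K')\rfloor$. We construct subspaces $\mathcal E_1,\dots,\mathcal E_K$ of dimension $2m$ in turn. For $\mathcal E_j$, start with a spectral subspace of dimension at least $\ell/2\ge2mK'$ on which $M^j\ge\lambda$ or $M^j\le-\lambda$. Intersect it with the orthogonal complements of $\mathcal E_l$ and $M^i\mathcal E_l$, for all $l<j$ and all $i$. At least $2^K\cdot2m$ dimensions remain. Now apply the halving argument once for each of the $K$ forms.

On $\mathcal E=\bigoplus_j\mathcal E_j$, the form $M^i$ equals $M_{a^i}$ for some $a^i\in\mathbb R^K$ with $|a^i_i|\ge\lambda$.

*Step 2: The polynomial.* The $i$-th coordinate $\zeta_i$ of $\zeta(a^i)$ has modulus at least $\lambda/2$. Take $\eta\le1/K$ from Lemma 10 with $\delta=1/(2K)$, and set

$$k=\lfloor\eta\lambda^2m/16\rfloor,\qquad n=2Kk,\qquad U(z)=\prod_{i=1}^K(1-z_i/\zeta_i)^{2k}.$$

If $C$ is large, then $k$ is large and comparable to $\ell\lambda^2$. The bound $\binom{2k}j\le(2k)^j/j!$ gives

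$$\|U\|_{(m)}^2\le\exp\Big(\frac{16Kk^2}{\lambda^2m}\Big)\le e^{\eta n/2}.$$

Lemma 10 yields $V$ with $V(0)=1$ and $\|V-1\|_{(m)}\le e^{-3\eta n/4}$, which vanishes to order $k$ at every $\zeta(a^i)$. Since $n/m\le\lambda^2/8$ and $(k+1)^{2K}\le2^{k-1}$, condition (4.1) holds with $r=K$ whenever $N\le(2/\lambda)^{2k}$.

*Step 3: Conditioning.* Let $g\in\mathcal R_N(\mathcal M)$, and fix the component of $x$ in $\mathcal E^\perp$. On the resulting translate of $\mathcal E$, each term of $g$ is a product of some $\Phi_{M_{a^i}}$, a plane wave and a ridge function. Proposition 5 thus applies on almost every translate. Integrating over $\mathcal E^\perp$ and using the Cauchy–Schwarz inequality gives $|\int g\,d\gamma|\le\sqrt2e^{-3\eta n/4}\|g\|$. ∎

**Remark 8 (Polynomial weights).** Theorem 7 also gives a lower bound in the weighted spaces of [1], with $p=2$ and the weight $(1+|x|^2)^{-u/2}$. Let $\vartheta=2u-d>0$. After normalization, the measure $(1+|x|^2)^{-u}dx$ is the law of $G/\sqrt W$, where $G\sim\gamma$ and $W\sim\chi^2_\vartheta$ are independent. Conditioning on $W$ divides all chirp matrices by $W$, and $W\le2\vartheta$ with probability at least $1/2$.

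Suppose that each $M^i-M$ has $\ell$ eigenvalues of modulus at least $2\vartheta\lambda$, with $\ell$, $\lambda$ and $N$ as in Theorem 7. Then every element of $\Sigma_N(\mathbb D_{\mathcal M})$ approximates $\Phi_M$ with relative squared error at least $\frac12(1-e^{-2c\ell\lambda^2})$.

## Appendix A. Additional Results

The first lemma is a quantitative form of Hermite interpolation.

**Lemma 9 (Interpolation).** *Let $\mathcal A\subset\mathbb C^r$ consist of $K$ points of modulus at most $R$, at mutual distances at least $1/R$. Let $k\ge1$, and let $|c_{a,\beta}|\le1$ for $a\in\mathcal A$ and $|\beta|<k$. There is a polynomial $Q$ of degree less than $Kk$ with $\partial^\beta Q(a)/\beta!=c_{a,\beta}$ and $\sum_\beta|Q_\beta|\le C^k$, where $C=C(r,K,R)$.*

**Proof.** Put

$$\pi_a(w)=\prod_{a'\ne a}\frac{(w-a')\cdot\overline{(a-a')}}{|a-a'|^2}.$$

Let $Q_a$ be the Taylor polynomial at $a$, of degree $k-1$, of $\pi_a^{-k}\sum_\beta c_{a,\beta}(w-a)^\beta$. Then $Q=\sum_a\pi_a^kQ_a$ has the required degree and Taylor coefficients. We have $|\pi_a|\ge1/2$ on a polydisc about $a$ whose radius depends only on $r,K,R$. Cauchy's estimate bounds the coefficients of $Q_a$ by $C^k$, and expanding the products gives the claim. ∎

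The auxiliary polynomial in the second lemma goes back to [6, 12]. Amplifying an overlap by a polynomial in a number operator is familiar from many-body theory; see [15].

**Lemma 10 (Damping).** *For every $\delta\in(0,1)$ there is $\eta>0$ such that the following holds for all sufficiently large $n$. If $U$ is a polynomial on $\mathbb C^r$ of degree at most $n$ with $U(0)=1$, there is a polynomial $V$ of degree at most $n$ with $V(0)=1$ and*

$$\|V-1\|_{(m)}\le e^{-\eta n}\|U\|_{(m)}\qquad(m>0).$$

*At every point, the vanishing order of $V$ is at least that of $U$ minus $\delta n$.*

**Proof.** Let $0<\theta<\delta/2$, $l=\lceil\theta n\rceil$ and $l'=\lfloor\delta n/2\rfloor$. With $\mathsf T_{l'}$ the Chebyshev polynomial, define

$$p(t)=\prod_{i=1}^l\Big(1-\frac ti\Big)\cdot\frac{\mathsf T_{l'}(1+(l-t)/n)}{\mathsf T_{l'}(1+l/n)} .$$

Then $p(0)=1$, $p(1)=\dots=p(l)=0$, and $\deg p\le\delta n$ for large $n$. At an integer $j\in(l,n]$, the product has modulus $\binom{j-1}l\le(en/l)^l$ and the numerator has modulus at most $1$. The denominator is at least $\frac12(1+\sqrt\theta)^{l'}$. Hence

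$$\frac1n\log|p(j)|\le\theta\log\frac e\theta-\frac\delta2\log(1+\sqrt\theta)+o(1).$$

For small $\theta$, the right side is eventually at most some $-\eta<0$.

Set $V=p(z\cdot\nabla)U=\sum_\beta p(|\beta|)U_\beta z^\beta$. The norm estimate follows coefficient by coefficient. The operator $p(z\cdot\nabla)$ has order at most $\delta n$, so it lowers vanishing orders by at most $\delta n$. ∎
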